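# ON ADMISSIBLE PENALTY APPROXIMATIONS AND BOUNDED MULTIPLIERS FOR CONVEX PROBLEMS WITH GRADIENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

A penalty method normally approaches the solution of a constrained problem from outside the admissible set. Ilioi [11] showed that this can be avoided. If the penalty is shifted inwards by the penalty parameter $\lambda$, and its coefficient exceeds a threshold independent of $\lambda$, then every penalized solution is admissible. He proved this for one differentiable scalar constraint and, by truncation, for the obstacle problem. Neither argument reaches the other classical pointwise constraint, a bound on the gradient, which governs elastoplastic torsion, sandpiles and mass transport. There the question is whether the approximate Lagrange multipliers stay bounded in $L^\infty$ as the penalty becomes steep. General gradient estimates such as [6] do not decide it, because their constants depend on the nonlinearity.

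Even for the exact multiplier the known results are partial. Brézis [5] found a bounded multiplier for the constraint $|\nabla v|\le1$ and a constant load. For general constraints one obtains measures or elements of $(L^\infty)^*$; see [1], [17]. The closest result we know is that of Azevedo and Santos [4], for $|\nabla v|\le g(x)$ and a bounded load: the multiplier is in $L^q$, $q<\infty$, if $g$ is smooth and $\Delta g^2$ is nonpositive or has a sufficiently small upper bound. For Euclidean mass transport, $L^\infty$ bounds for the limit density were derived from the geometry of the transport rays [8], [9]. For the penalized densities there are an $L^\infty$ bound for certain Lipschitz loads [10] and $L^q$ bounds with $q<\infty$ [7].

In this paper we prove an $L^\infty$ bound which is the same for all sufficiently steep convex penalties. It holds for scalar convex Dirichlet problems with a bounded load and a constraint $G(x,\nabla v)\le0$. Besides some smoothness of the integrands and a Slater condition, we require that $G$ be uniformly convex in the gradient and semiconvex in $x$, and that the domain satisfy an exterior ball condition. It follows that Ilioi's penalties give admissible approximations, that a bounded Lagrange multiplier exists, and that the $L^1$ penalty is exact. In particular, the result of [4] holds with $q=\infty$ for every positive $g\in C^{1,1}$. For convex domains and integrands independent of $x$ we find the best threshold, with an arbitrary convex body as constraint. We also treat the evolution problem. Finally, examples show that admissibility can fail for unbounded loads, and for domains or constraints of class $C^{1,\delta}$ with $\delta<1$.

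The proof builds on the doubling of variables of Kruzhkov [13] and Ishii and Lions [12], and on the comparison with one-dimensional profiles in [2], [3]. We replace the distance between two points by the action of a curve with free duration, a tool from Hamilton–Jacobi theory [16]. The penalty then enters the comparison only through a concave function of the duration.

**1.** Let $\Omega\subset R^n$ be a bounded open set with boundary $\Gamma$, let $O$ be an open neighbourhood of $\bar\Omega$, and let $f\in L^\infty(\Omega)$. Given functions $j(x,p)$ and $G(x,p)$ on $O\times R^n$, put

$$F(v)=\int_\Omega\big(j(x,\nabla v)-fv\big)dx,\qquad C=\{v\in H_0^1(\Omega);\ G(x,\nabla v)\le0\ \text{a.e.}\},$$

and consider the problem

(P) *minimize $F$ on $C$.*

Our hypotheses are the following.

(i) There is $\rho>0$ such that each point of $\Gamma$ lies on the boundary of a ball of radius $\rho$ disjoint from $\Omega$.

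(ii) The functions $j,j_p,j_{pp},G,G_p,G_{pp}$ exist and are locally Lipschitz in $(x,p)$. Moreover $j_{pp}\ge0$ and $G_{pp}\ge\kappa I$ for a constant $\kappa>0$.

(iii) The matrix $G_{xx}$ is locally bounded from below in the sense of distributions.

(iv) There is $s>0$ such that $G(x,0)<-2s$ on $\bar\Omega$.

For instance, we may take $G=(|p|^2-g(x)^2)/2$ with $0<g\in C^{1,1}$, together with $j=|p|^2/2$ (torsion) or $j=0$ (transport). The set $C$ is nonempty, closed, convex and bounded in $W^{1,\infty}$, so (P) has solutions.

By a *penalty function* we mean a convex nondecreasing $\Psi\in C^1(R)$. We write $\psi=\Psi'$ and

$$F_\Psi(v)=F(v)+\int_\Omega\Psi(G(x,\nabla v))\,dx .$$

The Euler equation of $F_\Psi$ is

$$-\operatorname{div}\big(j_p(x,\nabla u)+\psi(G(x,\nabla u))\,G_p(x,\nabla u)\big)=f. \tag{1}$$

**Theorem 1.** *Under the hypotheses* (i)–(iv) *there is a constant $M$, depending only on $\Omega,j,G,s$, with the following property. Let $f\in L^\infty(\Omega)$, let $\Psi$ be a penalty function, and let $-s\le t_0<t_1\le1$ satisfy*

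$$\psi(t_1)\ge\beta:=M\big(1+\|f\|_\infty+\psi(t_0)\big). \tag{2}$$

*Then $F_\Psi$ attains its minimum on $H_0^1(\Omega)$, and every minimizer $u$ satisfies* (1) *and*

$$G(x,\nabla u)\le t_1,\qquad \psi(G(x,\nabla u))\le\beta\quad\text{a.e.} \tag{3}$$

We first prove an estimate for regularized data. After shrinking $O$, we may suppose that (iv) and the local bounds in (ii), (iii) hold uniformly in $x\in O$. Choose $R>1$ so that $G>2$ for $|p|\ge R-1$. Let $\chi(p)$ be a smooth cutoff equal to $1$ for $|p|\le R+1$ and to $0$ for $|p|\ge R+2$. Let $\eta$ be smooth and convex, with $\eta=0$ on $[0,R^2]$ and $\eta'=1$ beyond $(R+1)^2$. Replace $j$ and $G$ by

$$\chi j+N\eta(|p|^2),\qquad \chi G+N\eta(|p|^2).$$

For a large fixed $N$ this preserves (ii)–(iv), and nothing is changed for $|p|\le R$.

We call a sufficiently fine mollification of these two functions in $(x,p)$ a *regularized pair*; here $O$ is shrunk once more. Such pairs satisfy (ii)–(iv) with common bounds. They are quadratic and independent of $x$ for large $|p|$, and for them $G\le1$ implies $|p|\le R$. Below, $\Lambda$ denotes various constants depending only on these common bounds and on $\Omega$. For a symmetric matrix $Q$ we write $Q[\xi]=Q\xi\cdot\xi$.

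**Lemma.** *There is $M_0\ge1$, common to all regularized pairs $j,G$, with the following property. Let $f$ be smooth and bounded. Let $\psi$ be smooth, positive and nondecreasing, with $\psi'>0$ on $[-s,1]$. Let $u\in C^2(\Omega)\cap C(\bar\Omega)$ solve* (1) *and vanish on $\Gamma$. If $-s\le t_0<t_1\le1$ and $\psi(t_1)\ge M_0(1+\|f\|_\infty+\psi(t_0))$, then $G(x,\nabla u)\le t_1$ in $\Omega$.*

Proof. a) *The comparison inequalities.* Put

$$E=G(x,\nabla u),\qquad X=G_p(x,\nabla u),\qquad a=j_{pp}(x,\nabla u)+\psi(E)G_{pp}(x,\nabla u).$$

Equation (1) reads

$$-f=\operatorname{tr}(aD^2u)+\psi'(E)\,X\cdot\nabla E+\operatorname{tr}\big(j_{px}+\psi(E)G_{px}\big). \tag{4}$$

Let $L(x,v)=\sup_p\,(p\cdot v-G(x,p))$. This function is smooth, it is convex and of quadratic growth in $v$, and $L\ge2s$ by (iv). At $v=G_p(x,p)$ we have $L_v=p$ and $L_x=-G_x$. Differentiating these identities, we obtain for $|p|\le R$

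$$D^2L[(\xi,\zeta)]=G_{pp}^{-1}[\zeta-G_{px}\xi]-G_{xx}[\xi]\le\Lambda(|\xi|^2+|\zeta|^2). \tag{5}$$

Along an integral curve $\gamma$ of the field $X$,

$$\frac d{d\tau}u(\gamma)-L(\gamma,\dot\gamma)=E(\gamma). \tag{6}$$

Let $S_0$ be a bound, common to all pairs, for $1+L(x,v)$ when $x\in\bar\Omega$ and $|v|\le\operatorname{diam}\Omega$. Put $T_0=1+S_0/s$. With a number $\Lambda_1>0$ to be chosen, set $M_0=e^{\Lambda_1T_0}$ and

$$B(T)=\big(1+\|f\|_\infty+\psi(t_0)\big)e^{\Lambda_1(T_0-T)},\qquad 0\le T\le T_0 .$$

The constants $\Lambda$ below do not depend on $\Lambda_1$. The values of $B$ lie in $[\psi(t_0),\psi(t_1)]$, so we can define $k$ by

$$k(0)=0,\qquad \psi(k'(T))=B(T),$$

keeping $k'$ constant beyond $T_0$. Then $k$ is concave, $t_0\le k'\le t_1$, and

$$\psi'(k')\,k''=-\Lambda_1B\quad\text{on }]0,T_0[. \tag{7}$$

For a curve $\gamma\in H^1(0,T;R^n)$ with values in $\bar\Omega$, of any duration $T$, put

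$$A(\gamma)=u(\gamma(T))-u(\gamma(0))-\int_0^TL(\gamma,\dot\gamma)\,d\tau .$$

We shall prove

$$A(\gamma)\le k(T)\quad\text{if an endpoint of }\gamma\text{ lies on }\Gamma, \tag{8}$$

$$A(\gamma)\le2k(T/2)\quad\text{for every }\gamma. \tag{9}$$

By (6), inequality (9) applied to short integral curves of $X$ gives $E\le k'(0)\le t_1$, which is the assertion.

b) *Maximizing curves.* Let $\tilde k(T)$ denote the right-hand side of (8) or (9). Suppose that $A(\gamma)-\tilde k(T)$ has a positive supremum $m$, over the curves starting on $\Gamma$ in the first case and over all curves in the second. Since $L\ge2s$ and $\tilde k'\ge-s$,

$$\int_0^TL\,d\tau+\tilde k(T)\ge sT. \tag{10}$$

Hence $T$ and $\int|\dot\gamma|^2$ are bounded along a maximizing sequence. The durations also stay away from zero, since otherwise the endpoints would approach each other and $m\le0$. After reparametrization on $[0,1]$, weak lower semicontinuity gives a maximizing curve $\gamma$. We write $y=\gamma(0)$ and $x=\gamma(T)$.

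Suppose that $\gamma(\tau)\in\Omega$ for $0<\tau<T$. Then $p=L_v(\gamma,\dot\gamma)$ satisfies

$$\dot\gamma=G_p(\gamma,p),\qquad \dot p=-G_x(\gamma,p).$$

The curve is therefore smooth up to its ends, and $G(\gamma,p)$ is a constant $t$. Variation of the duration gives $t=\tilde k'(T)\in[-s,1]$. Consequently

$$|p|\le R,\qquad |\dot\gamma|+|\dot p|+|\ddot\gamma|\le\Lambda,\qquad p\cdot\dot\gamma=L+t\ge s. \tag{11}$$

At an endpoint lying in $\Omega$ we have $p=\nabla u$, and so $E=t$.

c) *Proof of* (8). It suffices to consider curves starting on $\Gamma$. The other case follows by reversing the curves and replacing $u,f,j(x,p),G(x,p)$ with $-u,-f,j(x,-p),G(x,-p)$.

Let $\gamma$ be the maximizer from b). Deleting an initial piece of a curve strictly decreases $\int L+k(T)$, so $\gamma(\tau)\in\Omega$ for $0<\tau\le T$. Compare $\gamma$ with the segment which joins a nearest point of $\Gamma$ to $x$ in unit time. By (10) we get $sT\le S_0$, and thus $T<T_0$. Put $\mu=\psi(t)=B(T)$.

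Prolong $\gamma$ beyond $x$ along $X$ for a time $\sigma>0$, and expand in $\sigma$ using (6). The first-order terms cancel because $E(x)=k'(T)$. Maximality then gives

$$X\cdot\nabla E(x)\le k''(T). \tag{12}$$

Next we bound $D^2u(x)$ from above. Let $y_0$ be the centre of an exterior ball at $y$, and put $\nu=(y-y_0)/\rho$. Any curve in $O$ of duration $T'$ which starts in the closed ball and ends at $x'\in\Omega$ satisfies

$$u(x')\le m+\int L\,d\tau+k(T'). \tag{13}$$

To see this, delete its part before the last point outside $\Omega$. The first variation in (13) shows that $p(0)\cdot\xi\le0$ whenever $\nu\cdot\xi<0$. Hence $p(0)=|p(0)|\nu$, and $\nu\cdot\dot\gamma(0)\ge s/R$ by (11).

Continue the trajectory $\gamma$ slightly to negative times and fix a unit vector $e$. By the implicit function theorem, the equation $|\gamma(\sigma)+\varepsilon e-y_0|=\rho$ defines $\sigma(\varepsilon)$ with $\sigma(0)=0$ and $|\sigma'(0)|+|\sigma''(0)|\le\Lambda$. From (13) and the concavity of $k$,

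$$u(x+\varepsilon e)\le m+\int_{\sigma(\varepsilon)}^TL(\gamma+\varepsilon e,\dot\gamma)\,d\tau+k(T)-t\sigma(\varepsilon),$$

with equality at $\varepsilon=0$. The second derivative of the right-hand side at $0$ is

$$\int_0^TL_{xx}[e]\,d\tau-2\sigma'L_x\cdot e-\sigma''(L+t)-\sigma'^2\frac{dL}{d\tau},$$

where the last three terms are evaluated at $\tau=0$. By (5) and (11) this is at most $\Lambda$. Thus $D^2u(x)\le\Lambda I$.

Since $0\le a(x)\le\Lambda(1+\mu)I$, relations (4), (7) and (12) give

$$-f(x)\le\Lambda(1+\mu)-\Lambda_1\mu. \tag{14}$$

As $\mu\ge1+\|f\|_\infty$, this is impossible for $\Lambda_1>2\Lambda+1$. So (8) holds. Applied to segments, it also gives $|u|\le S_0$.

d) *Proof of* (9). If a curve meets $\Gamma$ at a time $T_1$, then (8) and concavity give

$$A(\gamma)\le k(T_1)+k(T-T_1)\le2k(T/2).$$

A maximizer with $m>0$ therefore lies entirely in $\Omega$. By (10) and $|u|\le S_0$ it has $T/2<T_0$. At both endpoints $E=t=k'(T/2)$. In particular, *the large coefficient $\psi'(E)$ in* (4) *has the same value at $x$ and at $y$*. So has $\mu=\psi(E)=B(T/2)$.

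Prolong $\gamma$ along $X$ at both ends, for the same time. As in (12), we obtain

$$X\cdot\nabla E(x)-X\cdot\nabla E(y)\le2k''(T/2). \tag{15}$$

For any smooth field $\xi$ along $\gamma$, the second variation and (5) give

$$D^2u(x)[\xi(T)]-D^2u(y)[\xi(0)]\le\Lambda\int_0^T(|\xi|^2+|\dot\xi|^2)\,d\tau. \tag{16}$$

By the square root inequality for nonnegative matrices in the operator norm, together with (ii) and (11),

$$\|a(x)^{1/2}-a(y)^{1/2}\|^2\le\|a(x)-a(y)\|\le\Lambda(1+\mu)T .$$

Take in (16) the affine field with $\xi(0)=a(y)^{1/2}e_i$ and $\xi(T)=a(x)^{1/2}e_i$, and sum over an orthonormal basis $(e_i)$. The result is

$$\operatorname{tr}(aD^2u)(x)-\operatorname{tr}(aD^2u)(y)\le\Lambda(1+\mu).$$

Now subtract (4) at $y$ from (4) at $x$, and use (7) and (15):

$$f(y)-f(x)\le\Lambda(1+\mu)-2\Lambda_1\mu. \tag{17}$$

This too is impossible for $\Lambda_1>2\Lambda+1$. The lemma follows.

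Proof of Theorem 1. Take $M=2M_0$. By decreasing $t_1$ we may assume that $\psi(t_1)=\beta$. Approximate $\hat\psi=\min(\psi,\beta)$ uniformly by smooth nondecreasing functions $\psi_\varepsilon\ge\varepsilon$, which have positive derivative on $[-s,1]$ and are constant on $[2,\infty[$. Let $\hat\Psi$ and $\Psi_\varepsilon$ be their primitives vanishing at $0$. Take regularized pairs $j_\varepsilon,G_\varepsilon$, and smooth $f_\varepsilon\to f$ in $L^2$ with $\|f_\varepsilon\|_\infty\le\|f\|_\infty$.

We use the following classical result [15]. Let $J(x,p)$ be smooth, with $J_{px}$ and $J_{pp}$ bounded and $J_{pp}$ uniformly positive definite. If the load is smooth and bounded and (i) holds, then the minimizer in $H_0^1(\Omega)$ belongs to $C^\infty(\Omega)\cap C(\bar\Omega)$ and vanishes on $\Gamma$.

This applies to $J=j_\varepsilon+\Psi_\varepsilon(G_\varepsilon)$. For small $\varepsilon$, the lemma shows that the minimizers satisfy $G_\varepsilon(x,\nabla u_\varepsilon)\le t_1$. A subsequence converges weakly\* in $W^{1,\infty}$ to some $u\in H_0^1(\Omega)$, and $G(x,\nabla u)\le t_1$ by convexity.

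The integrands converge uniformly on bounded sets. By lower semicontinuity, $u$ minimizes the limit functional among the elements of $H^1_0(\Omega)$ with bounded gradient, and so it satisfies the Euler equation of that functional. Our modifications do not change $j_p$, $G_p$ or $\psi(G)$ where $G\le t_1$. Hence $u$ satisfies (1) and (3) with the original data. The flux in (1) is bounded, so (1) can be tested with any element of $H_0^1(\Omega)$. By convexity, $u$ minimizes $F_\Psi$.

Let $\bar u$ be another minimizer. Then the midpoint convexity inequality for $\Psi(G(x,\cdot))$ between $\nabla u$ and $\nabla\bar u$ is an equality a.e. Where the two gradients differ, the strict convexity of $G$ forces $\Psi$ to take its minimum value at both $G(x,\nabla u)$ and $G(x,\nabla\bar u)$. At these points $\psi(G(x,\nabla\bar u))=0<\psi(t_1)$. Thus $\bar u$ satisfies (3), and then also (1). This completes the proof.

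Remark. Let $Q(x)$ be a symmetric positive definite matrix of class $C^{1,1}$ near $\bar\Omega$, and write $|p|_Q^2=Q[p]$. Under (i), the solutions $u_q\in W_0^{1,q}(\Omega)$ of $-\operatorname{div}(|\nabla u|_Q^{q-2}Q\nabla u)=f$ satisfy

$$|\nabla u_q|_Q^{\,q-1}\le6M\|f\|_\infty$$

for all large $q$, with $M$ independent of $q$. Indeed, by homogeneity we may take $\|f\|_\infty=1$. Then apply Theorem 1 with $j=0$, $G=(|p|_Q^2-1)/2$, $\psi(t)=(1+2t)_+^{(q-2)/2}$, $t_0=0$ and $t_1=1$.

**2.** We now turn to the class of penalties introduced in [11]. Let $\varphi:[0,\infty[\to[0,\infty[$ be convex and differentiable, with $\varphi(0)=\varphi'(0)=0$ and $\varphi'(t)\ge\alpha t$ for some $\alpha>0$. The penalized problems are

(P$_\lambda$) *minimize* $\displaystyle F(v)+\frac c\lambda\int_\Omega\varphi\big((G(x,\nabla v)+\lambda)_+\big)dx$ *on* $H_0^1(\Omega)$.

In this section $\beta=M(1+\|f\|_\infty)$, and $u$ is any solution of (P).

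**Theorem 2.** *Assume* (i)–(iv), *$f\in L^\infty(\Omega)$ and $c\ge\beta/\alpha$. For every $\lambda\in\,]0,s]$ the problem* (P$_\lambda$) *has solutions, each solution $u_\lambda$ belongs to $C$, and*

$$0\le F(u_\lambda)-F(u)\le\beta|\Omega|\lambda. \tag{18}$$

*If moreover $j_{pp}\ge\kappa_0I$ with $\kappa_0>0$, then*

$$\|\nabla(u_\lambda-u)\|_{L^2}\le\Big(\frac{\beta|\Omega|\lambda}{\kappa_0}\Big)^{1/2},\qquad \|u_\lambda-u\|_\infty\le c_n|\Omega|^{1/n}\Big(\frac{\beta\lambda}{\kappa_0}\Big)^{1/2}, \tag{19}$$

*where $c_n$ depends only on $n$.*

Proof. Here $\psi(t)=c\varphi'((t+\lambda)_+)/\lambda$, so $\psi(-\lambda)=0$ and $\psi(0)\ge c\alpha\ge\beta$. Theorem 1, with $t_0=-\lambda$ and $t_1=0$, gives existence and admissibility. It also shows that $\mu_\lambda=\psi(G(x,\nabla u_\lambda))$ satisfies

$$0\le\mu_\lambda\le\beta,\qquad \mu_\lambda G(x,\nabla u_\lambda)\ge-\beta\lambda. \tag{20}$$

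The field $V_\lambda=(j_p+\mu_\lambda G_p)(x,\nabla u_\lambda)$ satisfies $-\operatorname{div}V_\lambda=f$. Integrate the tangent inequality for the convex function $j+\mu_\lambda G$ at $\nabla u_\lambda$ and use (20). For every bounded measurable field $Z$ we obtain

$$\int_\Omega\big(j(x,Z)+\beta G(x,Z)_+-V_\lambda\cdot Z\big)dx\ge F(u_\lambda)-\beta|\Omega|\lambda. \tag{21}$$

The choice $Z=\nabla u$ proves (18).

For $l\ge0$ put $w=u_\lambda-u$, $z=(|w|-l)_+\operatorname{sign}w$ and $\Omega_l=\{|w|>l\}$. The gradient of $u+z$ equals a.e. either $\nabla u$ or $\nabla u_\lambda$. Hence $u+z\in C$ and $\langle F'(u),z\rangle\ge0$. On the other hand, (1), the convexity of $G$ and (20) give

$$\langle F'(u_\lambda),z\rangle\le\int_{\Omega_l}\mu_\lambda\big(G(x,\nabla u)-G(x,\nabla u_\lambda)\big)dx\le\beta\lambda|\Omega_l| .$$

Therefore $\kappa_0\int_{\Omega_l}|\nabla w|^2\le\beta\lambda|\Omega_l|$. For $l=0$ this gives the first estimate in (19).

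By the Sobolev inequality in $W_0^{1,1}$ and Hölder's inequality, $Y(l)=\int_\Omega(|w|-l)_+$ satisfies $Y\le H|\Omega_l|^{1+1/n}$, where $H=c_n'(\beta\lambda/\kappa_0)^{1/2}$. Since $Y'=-|\Omega_l|$, integration shows that $Y$ vanishes at $l=(n+1)H|\Omega|^{1/n}$. This is the second estimate.

**Consequence.** *Assume* (i)–(iv) *and $f\in L^\infty(\Omega)$. For every solution $u$ of* (P) *there is a function $\mu$ such that*

$$0\le\mu\le\beta,\qquad \mu\,G(x,\nabla u)=0,\qquad -\operatorname{div}\big(j_p(x,\nabla u)+\mu G_p(x,\nabla u)\big)=f .$$

*Moreover,*

$$F(u)\le F(v)+\beta\int_\Omega G(x,\nabla v)_+\,dx\qquad\text{for all }v\in H_0^1(\Omega). \tag{22}$$

Proof. The fields $V_\lambda$ are uniformly bounded. Let $V$ be a weak\* limit point as $\lambda\to0$; then $-\operatorname{div}V=f$. Put $J=j+\beta G_+$. From (21) and $F(u_\lambda)\ge F(u)$ we get, for all bounded $Z$,

$$\int_\Omega\big(J(x,Z)-V\cdot Z\big)dx\ge F(u)=\int_\Omega\big(J(x,\nabla u)-V\cdot\nabla u\big)dx .$$

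Hence $V\in\partial_pJ(x,\nabla u)$ a.e. This gives (22), and also $V=j_p+\mu G_p$ with $0\le\mu\le\beta$ and $\mu G=0$. The function $\mu$ is measurable, because (iv) implies $G_p\ne0$ where $G=0$.

**3.** If $\Omega$ is convex and the integrands do not depend on $x$, the threshold can be computed and no smoothness is needed. The argument then becomes an anisotropic form of the one in [2].

Let $K\subset R^n$ be a compact convex set with $0$ in its interior. Let $|p|_K$ be its gauge, which need not be even, and let $h(z)=\max_{p\in K}p\cdot z$. Take $G(p)=|p|_K-1$, so that the constraint is $\nabla v\in K$, and put

$$r=\max\{\|v\|_\infty;\ v\in C\}.$$

When $K$ is the unit ball, $r$ is the inradius of $\Omega$.

**Theorem 3.** *Let $\Omega$ be bounded and convex, let $j=j(p)$ be any finite convex function, and let $f\in L^\infty(\Omega)$. If a penalty function satisfies*

$$\psi(-1)=0,\qquad \psi(0)\ge r\|f\|_\infty, \tag{23}$$

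*then $F_\Psi$ has a minimizer which belongs to $C$. It is the only minimizer if $j$ is strictly convex. This applies to* (P$_\lambda$) *when $0<\lambda\le1$ and $c\alpha\ge r\|f\|_\infty$. In* (23), *$r$ cannot be replaced by $\theta r$ with a fixed $\theta<1$.*

Proof. Put $b(\tau)=\psi(\tau-1)$. Suppose first that the data are regular in the following sense:

- $K$ is smooth with positive curvature;
- $j$ and $f$ are smooth, and $j_{pp}$ is bounded and uniformly positive definite;
- $b$ is smooth, vanishes near $0$ and is constant on $[2,\infty[$;
- $b'>0$ wherever $0<b\le b(1)$, and $b(1)>r\|f\|_\infty$.

The minimizer $u$ is then in $C^\infty(\Omega)\cap C(\bar\Omega)$. It solves $\operatorname{tr}(a(\nabla u)D^2u)=-f$, where $a(p)$ now denotes the full Hessian of $j+\Psi(G)$. Writing $e(p)$ for the gradient of the gauge, we have

$$a(p)\ge b'(|p|_K)\,e(p)\otimes e(p),\qquad p\ne0. \tag{24}$$

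Choose $N$ with $\|f\|_\infty<N<b(1)/r$. On an interval slightly longer than $[0,r]$ define $\omega$ by $\omega(0)=0$ and $b(\omega'(T))=b(1)-NT$, and continue it affinely. Then $\omega$ is increasing and concave, $\omega'(0)=1$, and $b'(\omega')\omega''=-N$ on $[0,r]$.

Let $d$ be the minimum of the affine functions $\ell$ with $\ell\ge0$ on $\Omega$ and $|\nabla\ell|_K=1$. Since $\Omega$ is convex, $d\in C$. Thus $d\le r$, and $d(x)\le h(x-y)$ for $y\in\Gamma$.

Suppose that $u-\omega(d)$ has a positive maximum at $x$, and take $\ell$ with $\ell(x)=d(x)$. Then $u-\omega(\ell)$ is also maximal at $x$, so $\nabla u=\omega'\nabla\ell$ and $D^2u\le\omega''\nabla\ell\otimes\nabla\ell\le0$ there. As $e(\nabla u)\cdot\nabla\ell=1$, (24) gives $-f(x)\le-N$, which is false. Hence $u\le\omega(d)$.

The same argument applies to $-u$ and $-K$. It follows that $|u|\le\omega(r)$, and that

$$u(x)-u(y)\le2\omega\big(h(x-y)/2\big) \tag{25}$$

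whenever $x$ or $y$ lies on $\Gamma$.

If (25) fails somewhere, the difference of its two sides is maximal at interior points $x\neq y$ with $h(x-y)<2r$. There

$$\nabla u(x)=\nabla u(y)=p,\qquad |p|_K=\omega',\qquad e(p)=\frac{x-y}{h(x-y)} .$$

Put $Q=D^2u(x)-D^2u(y)$. Translating both points together gives $Q\le0$. Moving them in opposite directions along $e(p)$ gives $Q[e(p)]\le2\omega''$. By (24),

$$f(y)-f(x)=\operatorname{tr}(a(p)Q)\le-2N,$$

which is again false. So (25) holds everywhere, and letting $y\to x$ we find $\nabla u\in K$.

In the general case, replace $b$ by $\min(b,b(1))$, keeping $\Psi$ unchanged on $]-\infty,0]$. Replace $j$ by a globally Lipschitz convex minorant which equals $j$ on $K$. The resulting functional $\hat F$ satisfies $\hat F\le F_\Psi$, with equality on $C$. Approximate its data by regular ones: approximate $K$ from inside and $b$ uniformly, mollify $f$ and $j$, and add $\varepsilon|p|^2$ to $j$. The corresponding minimizers belong to $C$. Any weak limit point belongs to $C$ and minimizes $\hat F$, and therefore it minimizes $F_\Psi$.

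For the last assertion take $j=0$, $f=1$, the unit ball $K$, and $\Omega=\,]-r,r[\,\times\,]-l,l[^{\,n-1}$ with $l\ge r$. An admissible minimizer provides a field $V$ with $|V|\le\psi(0)$ and $-\operatorname{div}V=1$. Hence $\psi(0)$ is at least the ratio of the volume of $\Omega$ to its perimeter. This ratio tends to $r$ as $l\to\infty$.

**4.** The bound of Theorem 1 also holds along the evolution

$$\partial_\theta u-\operatorname{div}\big(j_p+\psi(G)G_p\big)(x,\nabla u)=f,\qquad u|_\Gamma=0,\qquad u|_{\theta=0}=u^0, \tag{26}$$

where $\theta\in\,]0,\Theta[$ is the time. The constant does not depend on $\Theta$.

**Theorem 4.** *Assume* (i)–(iv) *and $f\in L^\infty(\Omega\times\,]0,\Theta[)$. Let $\Psi$, $t_0$, $t_1$ and $\beta$ be as in Theorem 1, and let $u^0\in H_0^1(\Omega)$ satisfy $G(x,\nabla u^0)\le t_0$. Then* (26) *has a unique weak solution with $\partial_\theta u\in L^2$ and $\nabla u\in L^\infty$, and this solution satisfies* (3).

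Proof. Uniqueness follows from monotonicity. For existence, regularize the data as in the proof of Theorem 1. For small $\sigma>0$, the function $v=(1-\sigma)(|u^0|-\sigma)_+\operatorname{sign}u^0$ has compact support in $\Omega$ and satisfies $G(x,\nabla v)\le t_0-\sigma s$. By mollifying it we obtain initial data $u_\varepsilon^0\in C_c^\infty(\Omega)$ which tend uniformly to $u^0$ and satisfy $G_\varepsilon(x,\nabla u_\varepsilon^0)\le t_0$. The regularized equations are uniformly parabolic. Their solutions $u_\varepsilon$ are continuous on $\bar\Omega\times[0,\Theta]$ and smooth in $\Omega\times\,]0,\Theta]$, by [14].

Repeat the proof of the lemma, maximizing over $\theta\in[0,\Theta]$ as well as over the curves. At $\theta=0$ the definition of $L$ gives $A(\gamma)\le t_0T\le\tilde k(T)$. A positive maximum therefore occurs at some $\theta>0$. At that time $\partial_\theta u_\varepsilon(x)\ge0$ in step c), and $\partial_\theta u_\varepsilon(x)\ge\partial_\theta u_\varepsilon(y)$ in step d). The left-hand side of (4) is now $\partial_\theta u_\varepsilon-f_\varepsilon$, so (14) and (17) remain valid. Hence $G_\varepsilon(x,\nabla u_\varepsilon)\le t_1$.

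Multiplying the equation by $\partial_\theta u_\varepsilon$ bounds this derivative in $L^2$. A subsequence of $u_\varepsilon$ thus converges strongly in $L^2$, while the gradients and fluxes converge weakly\* in $L^\infty$. The flux functions are monotone in $p$ and converge uniformly on bounded sets, so Minty's argument identifies the limit equation. The limit satisfies $G\le t_1$. As before, it therefore solves (26) with the original data and satisfies (3).

**5.** We finally show that the boundedness of $f$ and the hypotheses (i) and (iii) cannot be dropped from Theorem 2. Take $n=2$, $j=0$, $G=(|p|^2-g(x)^2)/2$, $\varphi(t)=t^2/2$ and $0\le f\in L^2(\Omega)$. The largest element of $C$ is the distance $d_g$ to $\Gamma$ in the metric $g|dx|$, and it solves (P).

Suppose that, for some $c$, the problems (P$_\lambda$) have admissible solutions along a sequence $\lambda\to0$. Then (20) holds with $\beta=c$, and the derivation of (22) applies. For every Lipschitz $v\in H_0^1(\Omega)$ it gives

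$$\int_\Omega f\,(v-d_g)\,dx\le c\int_\Omega G(x,\nabla v)_+\,dx. \tag{27}$$

If $g=1$, write $d=d_g$, take $v=d+\sigma w$ with $w$ Lipschitz and zero on $\Gamma$, and let $\sigma\downarrow0$. We obtain

$$\int_\Omega fw\,dx\le c\int_\Omega(\nabla d\cdot\nabla w)_+\,dx. \tag{28}$$

In each of the following examples one of these inequalities fails for every $c$. Throughout, $0<\delta<1$ is arbitrary.

*The load.* Let $\Omega$ be the unit disc, let $g=1$, and let $f$ depend only on the polar angle $\vartheta$. Take $w=\chi(|x|)\zeta(\vartheta)$, with a fixed nonzero $0\le\chi\in C_c^\infty(]0,1[)$ and an arbitrary smooth $\zeta\ge0$. Then (28) gives $\int f\zeta\,d\vartheta\le\text{const}\int\zeta\,d\vartheta$, so $f$ must be bounded. It is therefore not enough that $f\in L^q$ for all finite $q$.

*The domain.* Let $f=g=1$. Let $\Omega$ be a $C^{1,\delta}$ domain which coincides near $0$ with the complement of the convex set $D=\{x_2\le-|x_1|^{1+\delta}\}$. Denote by $\pi_1(x)$ the first coordinate of the projection of $x$ on $D$. With a small fixed $d_0>0$, put

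$$w=(1-|\pi_1|/\varepsilon)_+\,\min\{d/\varepsilon,\ (1-d/d_0)_+\}$$

near the origin, and $w=0$ elsewhere. Since $\pi_1$ is constant along the normals, $\nabla d\cdot\nabla w$ is positive only on a set of area $O(\varepsilon^2)$, where it is at most $1/\varepsilon$. The right-hand side of (28) is thus $O(\varepsilon)$. But the normals issuing from the arc $|x_1|\le\varepsilon/2$ sweep an angle of order $\varepsilon^\delta$. The left-hand side is therefore at least a positive multiple of $\varepsilon^\delta$, and (28) fails for small $\varepsilon$.

*The constraint.* Let $\Omega=\,]0,2[\,\times\,]-1,1[$, $f=1$ and $g^2=1+|x_2|^{1+\delta}$. Then $g\in C^{1,\delta}$, and all the hypotheses except (iii) hold. Put $g_\varepsilon^2=1+\max(|x_2|,\varepsilon)^{1+\delta}$ and $v=d_{g_\varepsilon}\ge d_g$. The right-hand side of (27) is $O(\varepsilon^{2+\delta})$.

Let $1/4<x_1<1/2$ and let $|x_2|$ be small. Then $v(x)\ge x_1(1+\varepsilon^{1+\delta})^{1/2}$. On the other hand, consider the path which goes straight from $x$ to $(x_1-|x_2|^{(1-\delta)/2},0)$ and then follows the axis to the origin. It shows that

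$$d_g(x)\le x_1+2|x_2|^{(3+\delta)/2}.$$

Hence $v-d_g$ is at least a positive multiple of $\varepsilon^{1+\delta}$ on a strip whose width is of order $\varepsilon^{(2+2\delta)/(3+\delta)}$. This exponent is smaller than $1$, so (27) fails for small $\varepsilon$.
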